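# TIGHT BOUNDS AND UNDECIDABLE TERMINATION FOR THE MA-ORDERING MAXIMUM FLOW ALGORITHM WITH PREFLOWS

Claude

*Autonomous unpublished manuscript*

*Abstract* Matsuoka and Fujishige gave a maximum flow algorithm that pushes preflows along maximum adjacency (MA) orderings. They asked whether it has a better running time bound and whether it is strongly polynomial. We show that, for $n$ vertices and integer capacities at most $U$ with $U\ge n^5$, its worst-case number of orderings is $\Theta(n\log U)$. Thus their bound on this number is tight, and the algorithm is not strongly polynomial. We also show that, with exact arithmetic and capacities in $\mathbf Z[(\sqrt5-1)/2]$, its termination is undecidable on one fixed graph. Both results hold on undirected networks of maximum degree three, under every tie-breaking rule, and for Fujishige's original algorithm as well.

**Keywords**: Algorithm, maximum flow, MA ordering, preflow, lower bound, undecidability

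## 1. Introduction

Nagamochi and Ibaraki [9] found a minimum cut of an undirected network with fewer than $n$ maximum adjacency (MA) orderings, whatever the capacities. Fujishige [5] brought these orderings to the maximum flow problem. His algorithm, FMA, needs $O(n\log nU)$ orderings for $n$ vertices and integer capacities at most $U$. Shioura [13] gave a directed network with real capacities on which FMA does not terminate. Matsuoka and Fujishige [7] then introduced a preflow version, FMAP, with the same bound. It was much faster in their experiments, and it solved Shioura's instance in five iterations. They left open whether FMAP has a better bound and whether it is strongly polynomial. Asymptotically faster algorithms are known [2, 10], but to our knowledge these questions have remained unanswered.

In this paper we prove the following for each of FMAP and FMA.

1. For all large $n$ and all $U\ge n^5$, some network with at most $n$ vertices and integer capacities at most $U$ requires $\Omega(n\log U)$ orderings.
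2. On one fixed graph, with capacities in $\mathbf Z[(\sqrt5-1)/2]$ and exact arithmetic, the algorithm simulates a universal counter machine and stops exactly when the machine halts.

The networks are undirected, have maximum degree three, and depend on which of the two algorithms is considered. The results hold however ties are broken and however the arcs at a vertex are ordered for pushing.

The closest earlier work, besides [13], is that of Queyranne [12]. He gave long and infinite runs of the maximum-capacity path method of Edmonds and Karp [4]. Zwick [14] and Backman and Huynh [1] carried out subtractive recurrences in residual capacities, with the augmenting paths chosen by an adversary. We borrow this use of residual capacities. Disser and Skutella [3] made certain exponential-time minimum-cost flow algorithms solve NP-hard problems during their runs.

Preflows bring a further difficulty. FMAP sends more than a path can carry, and the excess left behind moves in later iterations, generally not along the route by which it came. In our networks this excess is the result of one step of a computation. Several copies of the computation take turns, and the iteration that serves one copy sends back the excess of another. The computation itself compensates for the difference between the outward and return routes.

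Section 2 recalls the two algorithms. Section 3 reduces them to tree-growing processes. Section 4 constructs networks on which these processes evaluate a recurrence. Section 5 proves the two main theorems, and Section 6 concludes.

## 2. Preflows, Residual Networks and the Two Algorithms

Consider an undirected network with source $s^+$, sink $s^-$ and positive real capacities $c$. An edge stands for two opposite arcs of the same capacity. A *preflow* is given by net flows $\varphi(u,v)=-\varphi(v,u)\le c(uv)$ such that the *excess*, or net inflow, is nonnegative at every vertex except $s^+$. Its *value* is the excess at $s^-$.

We regard the residual arcs from $u$ to $v$ as one arc, with *residual capacity* $r(u,v)=c(uv)-\varphi(u,v)$. All paths are simple. The *width* of a path is its smallest residual capacity.

An *MA ordering toward* $s$ starts from $W=\{s\}$. It repeatedly appends a vertex $v\notin W$ with the largest *key* $\sum_{u\in W}r(v,u)$, as long as this key is positive. The *list* of $v$ consists of the arcs of positive residual capacity that contribute to its key when it is appended. An *MA ordering from* $s$ is defined with $r(u,v)$ in place of $r(v,u)$.

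**Procedure FMAP** [7]

**Step 0**: Saturate all arcs leaving $s^+$.

**Step 1**: Compute an MA ordering toward $s^-$. If it contains no vertex other than $s^-$ with positive excess, go to Step 2. Otherwise scan it in reverse, letting each vertex other than $s^-$ push as much of its excess as possible along the arcs of its list. Repeat Step 1.

**Step 2**: Do the same toward $s^+$, without pushing from $s^-$, until the preflow is a flow.

**Procedure FMA** [5]

**Step 0**: Start with the zero flow.

**Step 1**: Compute an MA ordering from $s^+$ up to $s^-$, and stop if $s^-$ is not reached. Place at $s^-$ a demand equal to the smallest key in the ordering. Scan the ordering in reverse, letting each vertex other than $s^+$ draw its demand along the arcs of its list and thus pass it to earlier vertices. Repeat Step 1.

A *round* is an execution of Step 1 that moves flow. Every round increases the value. For FMAP, this is because the earliest vertex that pushes anything must push it to $s^-$. For integer capacities at most $U$, both algorithms use $O(n\log nU)$ orderings [5, 7].

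## 3. MA Orderings on a Skeleton

A *skeleton* is an undirected loopless multigraph with positive capacities, minimum degree at least two, and two distinguished nodes $p$ and $t$. We define two processes on it. Both start from the zero flow and break ties arbitrarily.

**Preflow process.** The node $p$ has unlimited excess. In each round, grow a tree from $t$ by repeatedly adding a node through an arc of largest positive residual capacity that enters the current tree. Then scan the added nodes in reverse order, and let each push as much excess as possible along the arc through which it was added. The process stops when nothing can be pushed.

**Path process.** In each round, grow a tree from $p$ in the same way, using arcs that leave the current tree, until $t$ is added. Augment along the tree path by its width. The process stops when $t$ cannot be reached.

Suppose that a widest $p$–$t$ path has width $\omega>0$. It crosses the boundary of the growing tree until both terminals are in the tree. Hence both processes have the following property.

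**(W)** Every node up to and including the second terminal is added through an arc of residual capacity at least $\omega$. In particular, the tree path from $p$ to $t$ is a widest path.

Let $C$ be the total capacity of the skeleton. We define its *expansion* as follows. Replace each node $v$ by a tree with maximum degree at most three, $O(\deg v)$ vertices and at least one inner vertex. This tree, the *cluster* of $v$, has one leaf, called a *port*, for each edge at $v$. The clusters of $p$ and $t$ have one further leaf each, namely $s^+$ and $s^-$.

Each skeleton edge becomes an *outer* edge of the same capacity between its two ports. The edge at $s^+$ has capacity $2C$, and all other cluster edges have capacity $8C$. The expansion is a simple graph of maximum degree at most three, and its size is linear in that of the skeleton.

**Lemma 3.1.** *On the expansion, every run of* Step 1 *of FMAP induces, round by round, a run of the preflow process. Likewise, every run of FMA induces a run of the path process. If the preflow process stops with no excess outside $p$ and $t$, then FMAP terminates.*

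*Proof.* The total excess of the vertices other than $s^+$ is at most $2C$. Consider a cluster edge of capacity $8C$, and a side of it in the cluster that contains neither $s^+$ nor $s^-$. The net flow through the ports of this side has absolute value at most $C$. So the edge carries at most $3C$, and both of its residual capacities are at least $5C$. An outer arc has residual capacity at most $2C$.

Consider FMAP. The vertex $s^+$ has key zero throughout Step 1, so we ignore it. Once a vertex of a cluster is chosen, the rest of the cluster follows immediately, and each of these vertices has exactly one earlier neighbor in the cluster. In a cluster with no chosen vertex, only ports can have positive keys, and each such key comes from one outer arc. Thus the clusters are chosen as in the preflow process.

We claim that, at the start of each round, the outer arc leaving any port with positive excess is saturated. This is true initially. If it is true at the start of a round, then every vertex that pushes in that round has a single arc in its list:

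- the first port of a cluster has only its outer arc;
- an inner vertex has only the arc to its earlier neighbor;
- any other port that pushes either had excess at the start or received it from a later cluster, and in both cases its outer arc is not in its list.

So all excess in the cluster of $t$ reaches $s^-$. In every other ordered cluster, all excess reaches the first port, which pushes as much as its outer arc allows. Clusters outside the ordering are untouched. This proves the claim for the next round.

The cluster of $p$ always retains excess at least $C$, so it saturates the outer arc that it uses. Hence the round is a round of the preflow process.

If at the end only the cluster of $p$ and the sink have excess, then Step 2 orders that cluster first and empties it in one scan.

For FMA, the clusters are chosen as in the path process for the same reason. The first key is $2C$ minus the current value, which is at least $\omega$. By (W), the smallest key is $\omega$. Each vertex on the route back from $s^-$ has a single arc in its list, so the round sends $\omega$ along the tree path. □

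From now on, we put $\theta=1$ for FMAP and the preflow process, and $\theta=0$ for FMA and the path process.

## 4. A Network That Evaluates a Recurrence

### 4.1. Programs

A *program* has variables $1,\dots,k$, a set $B\subseteq\{1,\dots,k-1\}$, and finitely many *rows*. The sets $\{j,j+1\}$ $(j\in B)$ are disjoint and are called *feedback pairs*. Each row $\rho$ has an *owner* $o(\rho)\in\{1,\dots,k\}$ and a linear form

$$\ell_\rho(D,y)=\sum_{j\in B_\rho}D_j+\sum_{l=1}^{k}a_{\rho l}\,y_l\qquad(D\in\mathbf R^B,\ y\in\mathbf R^k).$$

We require the following.

- Every variable owns at least one row.
- $B_\rho\subseteq B$, and $j>o(\rho)$ for all $j\in B_\rho$.
- $a_{\rho l}\in\{0,1,-1\}$, and $a_{\rho l}=0$ if $l\ge o(\rho)$ or if $l$ lies in a feedback pair.

By duplicating all rows, we may assume that each $j\in B$ lies in $B_\rho$ for an even number of rows.

A *trajectory* is a sequence $(y^\nu,D^\nu)_{\nu\ge0}$ such that

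$$y_i^{\nu+1}=\max\{\ell_\rho(D^\nu,y^{\nu+1})\mid o(\rho)=i\}\qquad(1\le i\le k),\tag{4.1}$$

$$y_j^\nu-y_{j+1}^\nu=D_j^\nu-\theta D_j^{\nu+1}\qquad(j\in B).\tag{4.2}$$

During *period* $\nu$, the coordinates of $y^\nu$ are replaced one at a time by those of $y^{\nu+1}$. For $1\le i\le k+1$, write

$$y^{\nu,i}=(y_1^{\nu+1},\dots,y_{i-1}^{\nu+1},y_i^\nu,\dots,y_k^\nu).$$

Fix $\gamma\le1/8$ such that $1/\gamma$ is a positive integer. Period $\nu$ is *regular* if the following conditions hold.

**(R1)** The numbers $y_1^\nu,\dots,y_k^\nu,y_1^{\nu+1},\dots,y_k^{\nu+1}$ are positive, and each is at most $1-4\gamma$ times the preceding one.

**(R2)** $y_i^{\nu+1}\le\gamma y_i^\nu$ for all $i$.

**(R3)** $0\le D_j^{\nu+1}\le\gamma D_j^\nu$ and $D_j^\nu\le y_j^\nu$ for all $j\in B$.

**(R4)** $\ell_\rho(D^\nu,y^{\nu,i})\le y^\nu_{o(\rho)}$ for all $\rho$ and all $i\le o(\rho)$.

### 4.2. The graph of a program

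Sort the rows by owner. For each row $\rho$, create a *module* with a *tail* node, a *head* node, and an edge oriented from the tail to the head, called the *register* of $\rho$. For each $j\in B_\rho$, add two nodes to the module, the *twins* of $j$. Join one to the tail and the other to the head by unoriented edges, called *links*.

For each variable $i$, we lay out a path $P_i$ from $p$ to $t$. Visiting the modules in sorted order, it traverses the register of $\rho$

- forward if $o(\rho)=i$, or $a_{\rho i}=-1$, or $i-1\in B_\rho$;
- backward if $a_{\rho i}=1$ or $i\in B_\rho$.

It skips all other modules. If $j\in B_\rho$, then $P_j$ and $P_{j+1}$ enter and leave the module at the twins of $j$. In all other cases a path enters and leaves at the ends of the register. Outside the modules, $P_i$ uses new edges of its own, called *connectors*, oriented in its direction of travel.

Assign increasing *levels* to $p$, the first tail, the first head, the second tail, and so on, ending with $t$. A twin has the level of the node to which it is linked. Every oriented edge then leads to a higher level.

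Give each node other than $p$ and $t$ a *parent edge*:

- for a tail, the connector by which the path of its owner enters it;
- for a head, its register;
- for a twin, the unique connector entering it.

The parent edges form a tree $\mathcal T$ rooted at $p$, which contains all edges leaving $p$. Excess will return to $p$ along $\mathcal T$.

We identify a path with its signed incidence vector on the oriented edges. Let $P_i'$ be the part of $P_i$ up to the tail of the first row owned by $i$. Let $Q_i$ be the path of $\mathcal T$ to the same node, and put $Z_i=P_i'-Q_i$. If $i$ is in no feedback pair, then $Z_i=0$.

For $j\in B$, number the connectors of each of $P_j'$ and $P'_{j+1}$ from zero. The last number is even. Each twin of $j$ is entered by one of these two paths and left by the other. Hence $Q_j$ consists of the even connectors of $P_j'$ and the odd connectors of $P'_{j+1}$, and symmetrically for $Q_{j+1}$. It follows that $Z_{j+1}=-Z_j$, and that the nonzero entries of $Z_j$ are

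- $+1$ on the odd connectors of $P'_j$;
- $-1$ on the odd connectors of $P'_{j+1}$;
- $-1$ on the registers with $j\in B_\rho$.

The intended residual capacities, just before variable $i$ is updated in period $\nu$, are

$$g^{\nu,i}=\sum_{l=1}^k y_l^{\nu,i}P_l+\sum_{j\in B}E_jZ_j,\qquad
E_j=\begin{cases}\theta D_j^{\nu+1}&(i\le j)\\ \theta(D_j^{\nu+1}-y_j^{\nu+1})&(i=j+1)\\ \theta D_j^{\nu+2}&(i>j+1).\end{cases}$$

We have $g^{\nu,k+1}=g^{\nu+1,1}$, and (4.2) gives

$$g^{\nu,i}-g^{\nu,i+1}=(y_i^\nu-y_i^{\nu+1})P_i+\theta\,y_i^{\nu+1}Z_i.\tag{4.3}$$

**Lemma 4.1.** *Suppose that periods $\nu$ and $\nu+1$ are regular. For $1\le i\le k$, put $Y=y_i^\nu$ and $\delta=y_i^\nu-y_i^{\nu+1}$. The entries of $g^{\nu,i}$ satisfy the following.*

(a) *Every connector of $P_i$ has entry at least $Y$, and the first has entry $Y$. Every other connector has entry in $[0,\delta)$. For each $l$, the last connector of $P_l$ has entry $y_l^{\nu,i}$.*

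(b) *The smallest entry of a register owned by $i$ is $\delta$.*

(c) *Any other register traversed forward by $P_i$ has entry at least $Y$ if it precedes those owned by $i$, and at least $\delta$ if it follows them.*

*Moreover, $g^{\nu,1}\ge0$.*

*Proof.* (a) A connector of $P_l$ has entry $y_l^{\nu,i}$, except that $E_j$ is added on the odd connectors of $P_j'$ and subtracted on those of $P'_{j+1}$. By (R3), we have $0\le E_j\le\gamma y_j^{\nu,i}$ if $i\ne j+1$, and $-y_j^{\nu,i}\le E_j\le0$ if $i=j+1$. In the former case, (4.2) and (R3) also give $E_j\le y_{j+1}^{\nu,i}$.

Hence all connector entries are nonnegative, and those of $P_i$ are at least $Y$. By (R1) and (R2), the others are at most

$$(1+\gamma)(1-4\gamma)Y<(1-\gamma)Y\le\delta.$$

(b) The register of $\rho$ has entry $y^{\nu,i}_{o(\rho)}-\ell_\rho(\tilde D,y^{\nu,i})$, where $\tilde D_j=y_j^{\nu,i}-y_{j+1}^{\nu,i}+E_j$. By (4.2),

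$$\tilde D_j=\begin{cases}D_j^\nu&(i\le j)\\ D_j^\nu-y_j^\nu+(1-\theta)y_j^{\nu+1}&(i=j+1)\\ D_j^{\nu+1}&(i>j+1).\end{cases}$$

If $i\le o(\rho)$, the entry is therefore $y^\nu_{o(\rho)}-\ell_\rho(D^\nu,y^{\nu,i})$, which is nonnegative by (R4). This proves $g^{\nu,1}\ge0$. If $i=o(\rho)$, the entry is $Y-\ell_\rho(D^\nu,y^{\nu+1})$, and (4.1) gives (b).

(c) If the register follows those owned by $i$, then $o(\rho)\ge i+1$ and $Z_i=0$. Its entry in $g^{\nu,i+1}$ is nonnegative, as just shown. By (4.3), its entry in $g^{\nu,i}$ is at least $\delta$.

If it precedes them, then $i=j+1$ for some $j\in B_\rho$, and its entry is

$$\bigl(y^{\nu+1}_{o(\rho)}-\ell_\rho(D^\nu,y^{\nu+1})\bigr)+\sum_{l\in B_\rho}(D_l^\nu-\tilde D_l).$$

The first term is nonnegative by (4.1), and so are the terms with $l\ne j$ by (R3). The term with $l=j$ is at least $(1-\gamma)y_j^\nu\ge Y$. □

### 4.3. Loading the initial state

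Fix a trajectory whose periods $0$ and $1$ are regular. Take $N\ge2$ copies of the graph, sharing only $p$ and $t$. The *nodes of a copy* are its nodes other than $p$ and $t$. Give copy $h$ the integer weight

$$w_h=(N-1)/\gamma-2(h-1).$$

Thus $w_1>\dots>w_N=(1-2\gamma)w_1$.

Let $g$ be the vector equal to $w_hg^{0,1}$ on copy $h$. When the links are contracted, $g$ is a nonnegative acyclic $p$–$t$ flow of value

$$\Gamma=\Bigl(\sum_hw_h\Bigr)\Bigl(\sum_iy_i^0\Bigr).$$

In particular, $0\le g\le\Gamma$.

We want each oriented edge $e$ to have residual capacity $g(e)$ in its own direction and a large one in the opposite direction. The algorithm will create this situation itself. The device resembles the classical reduction of directed cuts to undirected cuts (cf. [11]).

List the oriented edges of the program graph with the edges leaving $p$ first, then the other edges of $\mathcal T$ with parents before children, and then the rest. Replace each entry by its $N$ copies, in order. In the resulting list $e_1,\dots,e_\mu$, consecutive edges belong to different copies.

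We now define the skeleton. Put $M_l=20\Gamma(\mu+1-l)$. Give $e_l=(u,v)$ capacity $M_l+g(e_l)$. Add *auxiliary* edges $(p,u)$ and $(v,t)$ of capacity $M_l$, omitting the first if $u=p$ and the second if $v=t$. Give each link capacity $10\Gamma$.

All edges of the skeleton are undirected. The orientations only serve to distinguish the *forward* and *backward* arcs of an edge other than a link. We say that copy $h$ is *in state* $g'$ if its nodes have no excess, its auxiliary forward arcs are saturated, and its other forward residual capacities are given by $w_hg'$.

**Lemma 4.2.** *After $\mu$ rounds, every copy is in state $g^{0,1}$ and the links carry no flow.*

*Proof.* We show by induction that round $l$ delivers $M_l$ along the path formed by $e_l=(u,v)$ and its auxiliary edges. This path has width $M_l$.

Apart from the arcs of these edges, the only arcs of residual capacity at least $M_l$ are backward arcs of edges used earlier. A path of width at least $M_l$ must therefore leave $p$ and enter $t$ by the indicated edges. It can climb from $u$ to $v$ only through $e_l$. Thus the indicated path is the unique widest path, and it is the tree path by (W).

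If $\theta=0$ or $u\ne p$, exactly $M_l$ is sent. Otherwise $M_l+g(e_l)$ is sent, and $g(e_l)$ remains at $v$. In the next round, all arcs from this copy into $t$ have residual capacity less than $M_{l+1}$, so $v$ is added after $p$. The largest arc leaving $v$ is the backward arc of $e_l$. Hence the remainder returns to $p$ through $e_l$. Since $e_\mu$ does not leave $p$, no remainder is left after round $\mu$. □

The next lemma applies to the whole run after loading, whether or not it still follows the trajectory.

**Lemma 4.3.** *After round $\mu$ the following hold.*

(a) *Every forward residual capacity is at most $\Gamma$, and so is the total excess outside $p$ and $t$. Backward arcs and link arcs have residual capacity at least $5\Gamma$.*

(b) *If a round of the preflow process adds $p$ before every node of some copy, then it returns all excess of that copy to $p$ along $\mathcal T$.*

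(c) *Suppose that, at the end of some round, all forward residual capacities and all excesses outside $p$ and $t$ lie in $\eta\mathbf Z$ for some $\eta>0$. Then the algorithm terminates on the expansion.*

*Proof.* (a) Let $X$ be the set of nodes below some level, with $p\in X$ and $t\notin X$. No link crosses the boundary of $X$, and no forward arc enters $X$. The forward residual capacities leaving $X$ therefore sum to

$$\Gamma-(\text{flow received by }t\text{ since round }\mu)-(\text{excess outside }X\cup\{t\}).$$

This proves the first sentence.

A twin meets its link and at most four other edges. The flow on each of the latter has changed by at most $\Gamma$ since round $\mu$. So a link carries at most $5\Gamma$, and its residual capacities lie in $[5\Gamma,15\Gamma]$. The backward arcs of $e_l$ and of its auxiliary edges have residual capacities in $[2M_l-\Gamma,\,2M_l+2\Gamma]$.

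(b) Let $v$ be a node of the copy, with parent edge $e_l$. Every other backward arc leaving $v$ belongs to some $e_{l'}$ with $l'>l$, or to an auxiliary edge of such an edge. By the bounds above, the backward arc of $e_l$ is the unique largest arc leaving $v$. The corresponding arcs of the ancestors of $v$ other than $p$ are larger still.

Once $p$ has been added, $v$ cannot be added while one of its ancestors is missing, because the missing ancestor nearest to $p$ offers a larger arc. So $v$ is added after its parent, through its parent edge. By (a), these arcs pass on all the excess.

(c) All arcs leaving $p$ are forward arcs. By (a), every amount that is moved equals an excess or a forward residual capacity. Hence these quantities stay in $\eta\mathbf Z$. Each round increases the value by at least $\eta$, so the process stops.

For $\theta=1$, contract the links. At each node other than $p$ and $t$, the outgoing minus the incoming forward residual capacity equals the excess. Since the forward arcs are acyclic, a node with positive excess has a residual path to $t$. So there is no such node when the process stops, and Lemma 3.1 applies. □

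### 4.4. Evaluation

We say that a copy is *pending in state* $g'$ if returning its excess to $p$ along $\mathcal T$ would put it in state $g'$.

**Lemma 4.4.** *Suppose that periods $0,\dots,T$ are regular, where $T\ge1$. After loading, the process performs at least $TkN$ further rounds. Index them lexicographically by $(\nu,i,h)$, with $0\le\nu<T$, $1\le i\le k$ and $1\le h\le N$.*

*Round $(\nu,i,h)$ finds copy $h$ in state $g^{\nu,i}$, sends flow along its path $P_i$, and leaves it pending in state $g^{\nu,i+1}$. Its only other effect is to return along $\mathcal T$ the excess left by the preceding round.*

*Proof.* We use induction, with $Y$ and $\delta$ as in Lemma 4.1. Before the round, copies $1,\dots,h-1$ are in state $g^{\nu,i+1}$ and the others are in state $g^{\nu,i}$, except that the copy served last may be only pending. That copy is not copy $h$, since $N\ge2$. No edge into $t$ lies in $\mathcal T$, so being pending does not affect the arcs into $t$.

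By Lemmas 4.1 and 4.3(a), the path $P_i$ of copy $h$ has width $w_h\delta$. We claim that no other $p$–$t$ path in this copy is as wide. Let $X$ consist of $p$ and an initial segment of the modules. By Lemma 4.1(a), exactly one arc of residual capacity at least $w_h\delta$ leaves $X$, namely a connector of $P_i$. A path of this width must use that connector and can never re-enter $X$. So it uses the connectors of $P_i$ in order and stays in one module between consecutive ones. Each module is a tree, and the claim follows.

Now consider the other copies.

- In a copy $h'>h$ that is in state $g^{\nu,i}$, the same argument shows that the largest width is $w_{h'}\delta<w_h\delta$.
- In a copy $h'<h$, every arc into $t$ has residual capacity at most $w_1(1-4\gamma)Y<w_N(1-\gamma)Y\le w_h\delta$.
- If $h=1$, every arc from copy $N$ into $t$ has residual capacity at most $w_NY=w_1(1-2\gamma)Y<w_1\delta$.

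Thus $P_i$ in copy $h$ is the unique widest path, and it is the tree path by (W). For $\theta=0$, equation (4.3) completes the proof.

Let $\theta=1$. The last two estimates and (W) show that no node of the copy served last is added before $p$. Its excess returns by Lemma 4.3(b).

We measure flow in copy $h$ in units of $w_h$. The node $p$ sends $Y$ along $P_i$. By Lemma 4.1, all of it reaches the first register owned by $i$. Exactly $\delta$ passes the last such register, and this amount reaches $t$. The remaining $y_i^{\nu+1}$ stays at the tails of the registers owned by $i$.

The path of $\mathcal T$ to any of these tails is $Q_i$ followed by a part of $P_i$. After the return, the net flow sent is therefore

$$\delta P_i+y_i^{\nu+1}(P_i'-Q_i).$$

By (4.3), the copy is pending in state $g^{\nu,i+1}$. □

## 5. Worst-Case Results

### 5.1. A circuit for a counter machine

A two-counter machine has finitely many states and two nonnegative integer counters. In a nonhalting state, it either increments a counter and moves to a prescribed state, or tests a counter. A test moves to one state if the counter is zero, and otherwise decrements it and moves to another. By Minsky [8], there is a fixed machine $\mathcal M$ for which it is undecidable, given $a$, whether $\mathcal M$ halts from counters $(a,0)$. In Sections 5.1 and 5.2, implicit constants depend only on $\mathcal M$.

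A *circuit* is a sequence of real-valued gates $z_1,z_2,\dots$. Each gate is an input coordinate or has the form

$$z_i=\max_{I}\Bigl(-\sum_{l\in I}z_l\Bigr),\tag{5.1}$$

where $I$ ranges over one or two sets of at most two earlier gates. Zero, sums, differences, maxima and minima can each be formed with $O(1)$ gates. All gate values lie in the additive group generated by the inputs.

Simulating machines by piecewise linear maps is a standard idea [6]. We need a version that shrinks geometrically and whose coordinates become commensurable when the machine halts.

Put $\lambda=(\sqrt5-1)/2$, so that $1-\lambda=\lambda^2$. Write $\langle z\rangle=(z,\lambda z)$, and define

$$S(z,z')=(z',z-z'),\qquad S^{-1}(z,z')=(z+z',z).$$

Then $S\langle z\rangle=\langle\lambda z\rangle$ and $S^{-l}(1,0)=(F_{l+1},F_l)$, where $F_l$ is the $l$th Fibonacci number. By induction,

$$\lambda\le\lambda^lF_{l+1}\le1\qquad(l\ge0).\tag{5.2}$$

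A vector $x\in\mathbf R^d$ will consist of three pairs $(e_q,\alpha_q,\beta_q)$ for each nonhalting state $q$, and one further pair $\psi$. Let $\sigma(x)$ be the sum of the first coordinates of $\psi$ and of all $e_q$. We encode the configuration $(q,a,b)$ *at scale* $s>0$ by

$$(e_q,\alpha_q,\beta_q)=(\langle s\rangle,\langle s\lambda^a\rangle,\langle s\lambda^b\rangle),$$

with all other pairs zero.

For a positive integer $J$, put $\Lambda=\lambda^J$ and $R=12J$. We define $\Phi:\mathbf R^d\to\mathbf R^d$ as follows. Operations on pairs are coordinatewise.

**Step 1**: Each nonhalting state, with triple $(e,\alpha,\beta)$, sends triples to its successors. An increment of the first counter sends $(e,S\alpha,\beta)$. A test of the first counter computes $z=S^{-2}\max(0,\alpha-Se)$. It sends $(z,z,\min(\beta,z))$ to its zero successor and

$$\bigl(e-z,\ S^{-1}(\alpha-z),\ \beta-\min(\beta,z)\bigr)$$

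to the other. The second counter is treated symmetrically. The new triple of each state is the sum of those it receives.

**Step 2**: Let $e$ be the first pair in the new triple of the halting state, and let $\eta$ be the first coordinate of $S^Re$. Add $S^{-R}(\eta,0)$ to $\psi$, and discard that triple.

**Step 3**: Apply $S^J$ to every pair.

This is a circuit with $O(J)$ gates. For an orbit $x_{\tau+1}=\Phi(x_\tau)$, write $\sigma_\tau=\sigma(x_\tau)$. Given a positive integer $A$ and a number $\sigma^*>0$ attached to the orbit, call time $\tau$ *good* if

$$\sigma^*\Lambda^\tau/2\le\sigma_\tau\le\sigma^*\Lambda^\tau$$

and every gate of $\Phi$ at input $x_\tau$ has absolute value at most $A\sigma_\tau$.

**Lemma 5.1.** *There is an $A$, independent of $J$, with the following properties.*

(a) *Let $x_0$ encode the initial configuration with counters $(a,0)$ at scale $1$, and put $\sigma^*=1$. If $\mathcal M$ does not halt, all times are good. If it halts after $H$ steps, then times $0,\dots,H+10$ are good, and there is an $\eta>0$ with $x_\tau\in\eta\mathbf Z^d$ for all $\tau\ge H$.*

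(b) *Let $x_0$ have zero triples and $\psi=(F_{LJ+1},F_{LJ})$, and put $\sigma^*=\Lambda^{-L}$. Then times $0,\dots,L-1$ are good.*

*Proof.* A zero triple sends zero triples. For an encoded configuration, a test computes $z=e$ if the counter is zero, and $z=0$ otherwise. So, until the machine halts, $x_\tau$ encodes its $\tau$th configuration at scale $\Lambda^\tau$.

In the halting step we have $\eta=\Lambda^{H-1}\lambda^R$. From then on all triples are zero. At time $H+l$, for $0\le l\le11$,

$$\psi=\eta\,(F_{R-(l+1)J+1},\,F_{R-(l+1)J}).$$

In (b), $\psi=(F_{(L-\tau)J+1},F_{(L-\tau)J})$ at time $\tau\le L$. In both cases, (5.2) gives the bounds on $\sigma_\tau$.

Step 1 has a fixed number of gates. At the stated times, Steps 2 and 3 apply $S$ only to nonnegative multiples of $\langle1\rangle$ or of $(F_{l+1},F_l)$ with $l\ge1$, and $S$ does not enlarge these. The values arising in $S^{-R}(\eta,0)$ are bounded by the current scale, by (5.2). Hence all gate values are $O(\sigma_\tau)$. □

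### 5.2. From the circuit to a program

The values in a regular period must be positive and decreasing. We arrange this by adding a multiple of $\sigma_\tau$ to each gate. The circuit also computes the quantities needed to form these multiples at the next time.

**Lemma 5.2.** *For every sufficiently large $J$, there is a program with the following property. Each orbit of $\Phi$ determines a trajectory in which $y^\nu$ and $D^\nu$ are obtained from $x_{2\nu}$ by a fixed circuit. If times $2\nu,\dots,2\nu+6$ are good, then period $\nu$ is regular for $\gamma=2^{-J}$.*

*Proof.* Let $\pi(x)$ be the vector with coordinates

$$2^b\sigma(x)\quad(0\le b\le J/2),\qquad 2A\sigma(x)+x(l)\quad(1\le l\le d).$$

We use two circuits of size $O(J)$. The *even* circuit has output $\pi(\Phi(x))$. The *odd* circuit has output

$$\pi(\Phi(x))-\theta\,\pi(\Phi^3(x)).$$

Each ends with two consecutive gates for every output coordinate. The first has the value of that coordinate, the second has value zero, and neither is read by another gate. We call these *output pairs*.

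Give the $i$th gate of a circuit with $\kappa$ gates the offset $c_i=3A(\kappa+1-i)$, except that the second gate of an output pair gets the offset of the first. *Layer* $\tau$ is the list of numbers

$$y_i=c_i\sigma_\tau+z_i,$$

where the $z_i$ are the gate values, at input $x_\tau$, of the circuit with the parity of $\tau$.

Let $y^\nu$ be layer $2\nu$ followed by layer $2\nu+1$. The feedback pairs are the output pairs of the odd layer. Put $D^\nu=\pi(x_{2\nu+2})$. Then (4.2) holds by the choice of the odd circuit.

For a gate of the form (5.1), we have

$$y_i=\max_I\Bigl\{\Bigl(c_i+\sum_{l\in I}c_l\Bigr)\sigma_\tau-\sum_{l\in I}y_l\Bigr\}.$$

For the input gate of coordinate $l$, we have

$$y_i=(c_i-2A)\sigma_\tau+\bigl(2A\sigma_\tau+x_\tau(l)\bigr).$$

The coefficients of $\sigma_\tau$ are positive integers of size $O(J)$. Write them in binary. For large $J$, each expression becomes a sum of distinct coordinates of $\pi(x_\tau)$, minus at most two earlier variables of the same layer.

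In an odd layer, replace each coordinate of $\pi(x_\tau)$ by the difference of the corresponding output pair of the even layer. In an even layer, replace it by the corresponding coordinate of $D$. The resulting forms are the rows of a program, and (4.1) holds.

Now assume that times $2\nu,\dots,2\nu+6$ are good, and let $2\nu\le\tau\le2\nu+3$. All estimates below hold for large $J$. We use $\sqrt2\lambda<1$ and $\lambda^2<1/2<\lambda$. At consecutive good times, the ratio of the values of $\sigma$ lies in $[\Lambda/2,2\Lambda]$. At a good time, the coordinates of $\pi$ lie between $\sigma$ and $2^{J/2}\sigma$.

In layer $\tau$, the gates evaluating $\Phi$ have absolute value at most $A\sigma_\tau$. So do the remaining gates, whose values are $O(2^{J/2}\Lambda\sigma_\tau)$. Hence the entries of the layer lie between $\sigma_\tau$ and $O(J)\sigma_\tau$. Consecutive entries differ by at least $\sigma_\tau$, except within an output pair. There they differ by at least

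$$\sigma_{\tau+1}-2^{J/2}\sigma_{\tau+3}\ge\Lambda\sigma_\tau/4.$$

The ratio of consecutive entries is thus at most $1-\Omega(\Lambda/J)$ within a layer, and $O(J\Lambda)$ between layers. This gives (R1).

Also $y_i^{\nu+1}/y_i^\nu=O(J\Lambda^2)$, which gives (R2). Condition (R3) follows from $D_j^{\nu+1}/D_j^\nu=O(\Lambda^2)$ and

$$D_j^\nu\le2^{J/2}\sigma_{2\nu+2}\le\sigma_{2\nu+1}\le y_j^\nu.$$

For a row of the even layer, (R4) follows from

$$\ell_\rho(D^\nu,y^{\nu,i})\le\sum_jD_j^\nu=O(2^{J/2}\sigma_{2\nu+2})\le\sigma_{2\nu}.$$

A row of the odd layer does not involve $D$, and its value at $y^\nu$ lies between $\sigma_{2\nu+1}$ and $y^\nu_{o(\rho)}$. Put $\ell'(y)=\sum_{l<i}a_{\rho l}y_l$. Its value at $y^{\nu,i}$ is its value at $y^\nu$ plus $\ell'(y^{\nu+1})-\ell'(y^\nu)$. If $\ell'$ has no nonzero term, (R4) follows.

Otherwise, note that the terms of the row, in order, are output pairs with signs $+,-$, followed by negative terms. Each pair contributes at least $\sigma_{2\nu+1}$, and the total is at least $\sigma_{2\nu+1}$. So every nonempty initial sum is at least $\sigma_{2\nu+1}$. On the other hand, $\ell'(y^{\nu+1})=O(J^2\sigma_{2\nu+2})\le\sigma_{2\nu+1}$. Hence $\ell'(y^{\nu+1})\le\ell'(y^\nu)$, which proves (R4). □

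### 5.3. The main theorems

Fix $J$ and the program of Lemma 5.2. The expansion of the skeleton of Section 4.3 is then a graph that depends only on $N$ and $\theta$. Its capacities are computable from $x_0$ and lie in the additive group generated by the coordinates of $x_0$.

**Theorem 5.3.** *For each of FMAP and FMA, there is a fixed simple undirected graph of maximum degree three, with a fixed source and sink, that has the following property. From an input $a$ of $\mathcal M$ one can compute positive capacities in $\mathbf Z[\lambda]$ such that, with exact arithmetic,*

- *if $\mathcal M$ halts on $a$, then every run of the algorithm terminates;*
- *otherwise, no run of the algorithm terminates.*

*Hence termination on this graph is undecidable for capacities in $\mathbf Z[\lambda]$.*

*Proof.* Take $N=2$ and the orbit of Lemma 5.1(a). If $\mathcal M$ does not halt, all periods are regular by Lemma 5.2. By Lemmas 3.1 and 4.4, every run is infinite.

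Suppose that $\mathcal M$ halts after $H$ steps, and put $\nu=\lceil H/2\rceil$. Since $2(\nu+1)+6\le H+9$, periods $0,\dots,\nu+1$ are regular. So the process reaches round $(\nu,1,1)$.

Since $x_{2\nu}\in\eta\mathbf Z^d$, all entries of $g^{\nu,1}$ lie in $\eta\mathbf Z$. After that round, copy $2$ is in state $g^{\nu,1}$. Copy $1$ has been obtained from this state by moving amounts equal to excesses or forward residual capacities. The weights are integers, so Lemma 4.3(c) applies. □

In particular, even among the instances of Theorem 5.3 on which the algorithm stops, the number of rounds is not bounded by any computable function of the input length.

**Theorem 5.4.** *For each of FMAP and FMA, there are constants $\varepsilon>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $U\ge n^5$, there is a simple undirected network with at most $n$ vertices, maximum degree three and integer capacities at most $U$, on which every run has at least $\varepsilon n\log U$ rounds.*

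*Hence the worst-case number of MA orderings is $\Theta(n\log U)$ in this range, and neither algorithm is strongly polynomial.*

*Proof.* Take the integer orbit of Lemma 5.1(b) with $L=2T+7$, where $T\ge1$. Periods $0,\dots,T$ are regular, so every run has at least $TkN$ rounds by Lemmas 3.1 and 4.4.

As $J$ is fixed, the expansion has $O(N)$ vertices, and we may take $N=\Theta(n)$. We have $\sigma_0=2^{O(T)}$, $w_h=O(N)$, $\Gamma=O(N^2\sigma_0)$ and $\mu=O(N)$. The total capacity $C$ of the skeleton is $O(\mu^2\Gamma)$. So every capacity of the expansion is at most $8C\le n^4\,2^{O(T)}$.

Since $n^4\le U^{4/5}$, we may take $T=\Omega(\log U)$ when $n_0$ is large. The matching upper bound is that of [5, 7]. For fixed $n\ge n_0$, the number of rounds is unbounded as $U$ grows, which rules out a strongly polynomial bound. □

For FMAP we also obtain a lower bound on the running time in denser graphs. Attach to $s^-$, by one edge, a connected unit-capacity graph with $n$ new vertices and $m$ edges. The new vertices receive no excess and change no key of an old vertex, but every ordering in Step 1 scans their edges. Thus FMAP takes $\Omega(nm\log U)$ time for $U\ge n^5$. When $m\ge n\log n$, this matches the bound $O(n(m+n\log n)\log nU)$ of [7].

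## 6. Conclusion

We have answered both questions of Matsuoka and Fujishige in the negative. Despite their practical benefit, preflows do not reduce the worst-case order of the number of MA orderings when $U\ge n^5$. With capacities in $\mathbf Z[(\sqrt5-1)/2]$, they do not ensure termination, which is undecidable on a fixed graph. Neither tie-breaking nor a restriction to undirected networks of maximum degree three avoids these effects.

The fixed graph in our construction is large, and we have not tried to minimize it. It remains to find the smallest network on which FMAP fails to terminate, and to determine the worst case when $U$ is small compared with $n$.
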